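# Regret Lower Bounds for Contextual Batched Bandits with Polynomial Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual batched bandits (CBB), $M$ actions share a context $s\in\mathbb R^d$, each action has its own parameter vector, and rewards arrive in batches of $B$ over $T$ steps. Zhang et al. (2023) impute rewards to approximate full information, and state that their $\tilde O(\sqrt{MdT})$ regret extends to the quadratic reward $\langle\theta,s\rangle^2$. We show that no algorithm has this guarantee, and we measure what even perfect imputation could achieve. For the quadratic reward we prove:

- With noisy rewards in $[-1,1]$, unit norms and $T\ge Md^4$, the minimax regret is $\Omega\big(\sqrt{MdT\min\{\sqrt M,d\}}\big)$, even for i.i.d. contexts. This is tight up to logarithms when $M\ge d^2$ and $B=1$.
- Under the same assumptions with full information and $B=1$, it is $\sqrt{dT\min\{M,d\}}$, up to logarithms and a factor $\min\{M,d\}^{o(1)}$.
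- With noiseless rewards in $[0,1]$, no norm constraint and $B=1$, it is $\Theta(\min\{T,\,Md^{2/3}T^{1/3},\,Md^2\})$. For $M\le d$, batching adds $\min\{T,BMd\}$, up to a factor $M^{o(1)}$.

The noiseless upper bound uses a new imputation rule based on Hilbert series, and it extends to every fixed polynomial degree.

## 1 Introduction

A CBB agent observes only the rewards of the actions it executes, and only at the end of each episode. Zhang et al. (2023) fill in the missing rewards from the per-action models that the agent already maintains. For linear rewards they report regret $\tilde O(\sqrt{MdT})$, and they leave lower bounds open (their Remark B.3). Their Corollary B.1 asserts the same order for the rewards $\langle\theta,s\rangle^2$ and $\exp\langle\theta,s\rangle$.

That assertion is plausible, because these models still have $Md$ parameters. Squaring, however, lets an action be flat on many contexts and excellent on a hidden few. Different actions can use the same coordinates to hide different contexts, and this changes the dependence on $M$. Our contributions are as follows.

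(1) For noisy quadratic rewards, long horizons and $M\le d^2$, we prove a lower bound of order $M^{3/4}\sqrt{dT}$. For $M\ge d^2$ and $B=1$, treating the model as a linear one in $d^2$ dimensions is optimal up to logarithms (Theorem 1).

(2) We show that full information does not remove the polynomial dependence on $M$ when $M\le d$, although it does so for linear rewards (Theorem 2). This limits every imputation method.

(3) For noiseless rewards, we determine the minimax regret up to constants for small batches. For $M\le d$ we determine it for all batch sizes, up to a subpolynomial factor (Theorem 3).

(4) We extend the noiseless small-batch rate to every fixed degree. For noisy exponential rewards with parameter norm $\tilde\Theta(\sqrt d)$, we obtain the rate $\tilde\Theta(M\sqrt{dT})$ when $B=1$, $T\ge M^2d$ and $4\le M\le2^{(d-1)/2}$ (Theorem 4).

**Related Work.** Chu et al. (2011) and Han et al. (2020) study finite-action linear rewards, online and in batches respectively. Jin (2026) shows that adaptively chosen menus of $K\le d$ actions cost an extra factor $K^{1/4}$ in the linear model. Our lower bounds use no adaptivity.

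Lattimore and Hao (2021), Huang et al. (2021) and Rajaraman et al. (2023) treat quadratic and other nonlinear rewards when the agent chooses the input to a single model. In that setting, Huang et al. obtain noiseless regret of the order of the algebraic dimension for admissible polynomial classes. Their lower bound for optimistic algorithms uses polynomials that single out one subset of coordinates, a device we also use.

Agarwal et al. (2012) prove lower bounds for specially constructed regression classes. Our Lemma B.1 adapts their argument and that of Auer et al. (2002). The new step is to realize such instances with one $d$-dimensional vector per action.

Our noiseless analysis borrows halving from Littlestone (1988), and the trade-off between random exploration and unseen mistakes from apple tasting (Helmbold et al., 2000). Its potential function is inspired by the zero-pattern bound of Rónyai et al. (2001). Nie and Wang (2015) give other combinatorial uses of Hilbert functions. We know of no earlier appearance of the rates above for this model.

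## 2 Problem Formulation and Analysis

Let $M\ge2$, $d\ge6$, $[x]=\{1,\dots,x\}$ and $M_d=\min\{M,d\}$. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ may depend on $p$. Their values may change between lines.

There are $N$ episodes of $B$ steps, and $T=NB$. Action $A\in[M]$ has an unknown parameter $\theta_A^*\in\mathbb R^d$ and expected reward $G(\theta_A^*,s)$. Unless stated otherwise,
$$G(\theta,s)=\langle\theta,s\rangle^2 .$$
The contexts $s_1,\dots,s_T$ are fixed, or drawn, before the interaction. At the start of an episode, the agent uses past data to fix a map from contexts to action distributions. It draws its actions $A_t$ independently from this map, and receives their rewards when the episode ends. This is *partial information* (PI). Under *full information* (FI), it receives the rewards of all actions. The regret is
$$\mathrm{Reg}(N,B)=\sum_{t\in[T]}\Big[\max_{A}G(\theta^*_A,s_t)-G(\theta^*_{A_t},s_t)\Big].$$

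We consider two classes of instances.

**Noisy rewards.** All parameters and contexts have Euclidean norm at most 1. Rewards are independent and lie in $[-1,1]$. The minimax expected regrets are $\mathcal R_{\rm PI}$ and $\mathcal R_{\rm FI}$.

**Noiseless rewards.** Every reward equals its mean and lies in $[0,1]$, and norms are unrestricted. The minimax expected regrets are $\mathcal R^0_{\rm PI}$ and $\mathcal R^0_{\rm FI}$.

Known methods give the following benchmarks (see Appendix A).

**Proposition 1 (Standard Upper Bounds).** *For $B=1$, $\mathcal R_{\rm PI}=\tilde O(\sqrt{MM_d\,dT})$ and $\mathcal R_{\rm FI}=\tilde O(\sqrt{M_d\,dT})$, where $\tilde O$ hides logarithms of $M$, $d$ and $T$.*

## 3 Reward Imputation using Hilbert Series

This section describes the policy that matches our noiseless lower bounds. It applies whenever $G(\cdot,s)$ is a polynomial of degree at most $p$ for every $s$.

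**Size of a version space.** For $V\subseteq\mathbb R^d$, let $h_V(j)$ be the dimension of the space of functions on $V$ given by polynomials of degree at most $j$. Set $h_V(j)=0$ if $j<0$ or $V=\emptyset$. For $z\in(0,1/2]$, define the normalized Hilbert series
$$\Phi_z(V)=(1-z)\sum_{j\ge0}h_V(j)\,z^j .$$

**Imputed rewards.** Let $V_A$ be the set of parameters consistent with all rewards of action $A$ seen in completed episodes. Given a context $s$, put $V_A^y=\{\theta\in V_A:G(\theta,s)=y\}$. Call a value $y$ *$z$-heavy* if
$$\Phi_z(V_A^y)>\Phi_z(V_A)/2 .$$

- If exactly one value is $z$-heavy, then $A$ is *settled* at $s$, and that value is its imputed reward.
- Otherwise $A$ is *unsettled*, and we use the *fallback rule*: impute a $\frac12$-heavy value if one exists, and $0$ if none does.

**Updated policy.** Fix an exploration rate $\beta\in[0,1/2]$.

> **Algorithm 1** (action for a context $s$)
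>
> 1. With probability $\beta$, execute a uniformly random action and stop.
> 2. Let $u$ be the number of unsettled actions. With probability $\min\{1,u/B\}$, execute a uniformly random unsettled action and stop. We call this a *probe*.
> 3. Execute an action with the largest imputed reward.

## 4 Theoretical Analysis

We first treat noisy rewards under partial information, then full information, and finally noiseless rewards. The proofs are in Appendix B. Every lower bound holds even if the agent knows the whole context sequence in advance.

**Theorem 1 (Lower Bound under Partial Information).** *If $T\ge Md^4$, then for every $B$,*
$$\mathcal R_{\rm PI}\ \ge\ c\,\min\big\{M^{3/4}\sqrt{dT},\ d\sqrt{MT}\big\}.$$
*The bound holds with rewards in $\{-1,1\}$ and i.i.d. contexts from a known distribution. In particular, $\mathcal R_{\rm PI}=\tilde\Theta(d\sqrt{MT})$ if also $M\ge d^2$ and $B=1$.*

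**Remark 1 (Consequence for the Polynomial Extension).** Zhang et al. (2023) allow $M=\mathrm{poly}(d)$. At $M=d^2$, Theorem 1 exceeds $\sqrt{MdT}$ by a factor of order $\sqrt d$. The order asserted in their Corollary B.1 therefore cannot hold with constants that are uniform over instances, for any algorithm. Their reduction uses the gradient of $G$ at the unknown parameter as a context, and the agent does not observe this vector. Their protocol also has an unscored initial episode, which is useless when its contexts are zero.

Let $\rho=\exp(-C_0\sqrt{\ln M_d})=M_d^{-o(1)}$, where $C_0$ is the absolute constant in Behrend's theorem (Appendix B.3).

**Theorem 2 (Regret under Full Information).**

1) *If $T\ge Md^4$, then $\mathcal R_{\rm FI}\ge c\sqrt{\rho M_d\,dT}$ for every $B$, even with i.i.d. contexts.*

2) *For all $N$ and $B$,*
$$c\rho\min\{T,BM_d\,d\}\ \le\ \mathcal R^0_{\rm FI}\ \le\ C\min\{T,BM_d\,d\}.$$

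**Remark 2 (Limit of Imputation).** For linear rewards, full information gives regret $\tilde O(\sqrt{dT})$ when $B=1$, and $O(Bd)$ without noise. For quadratic rewards with $M\le d$ and a long horizon, an agent that is handed every missing reward still pays nearly $\sqrt{MdT}$. This is the order that the linear model attains under partial information.

**Theorem 3 (Regret with Noiseless Rewards).** *Let $\Lambda=\min\{T,\ Md^{2/3}T^{1/3},\ Md^2\}$. For all $N$ and $B$,*
$$c\Lambda\ \le\ \mathcal R^0_{\rm PI}\ \le\ C\big(\Lambda+\min\{T,BMd\}\big).$$
*Hence $\mathcal R^0_{\rm PI}=\Theta(\Lambda)$ if $B=1$ or $B\le\min\{(T/d)^{1/3},d\}$. If $M\le d$, the upper bound is tight within a factor $O(1/\rho)$ for every $B$.*

**Remark 3 (Three Phases).** Take $B=1$ and $M\le d^2$. The regret is linear until $T\asymp M^{3/2}d$, grows as $T^{1/3}$ until $T\asymp d^4$, and then stays at order $Md^2$. The first phase is thus longer than the parameter count by a factor $\sqrt M$. For noiseless linear rewards, the regret never exceeds $O(Md)$.

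## 5 Extensions to Other Rewards

**Theorem 4 (Higher Degrees and Exponential Rewards).**

1) *Fix $p\ge2$, let $d\ge p$, and put*
$$\Lambda_p=\min\big\{T,\ Md\,(T/d)^{\frac{p-1}{2p-1}},\ Md^p\big\}.$$
*If every $G(\cdot,s)$ is a polynomial of degree at most $p$, then $\mathcal R^0_{\rm PI}\le C_p(\Lambda_p+\min\{T,BMd\})$. For $G(\theta,s)=\binom{\langle\theta,s\rangle}{p}$, we have $\mathcal R^0_{\rm PI}\ge c_p\Lambda_p$ for every $B$.*

2) *Let $G(\theta,s)=\exp\langle\theta,s\rangle$ in the noisy class, with parameter norms now allowed up to $W$. Assume $4\le M\le2^{(d-1)/2}$, $T\ge M^2d$ and $W\ge\sqrt{d\log_2M}\,\ln(16T)$. Then $\mathcal R_{\rm PI}\ge cM\sqrt{dT/\ln M}$ for every $B$, and $\mathcal R_{\rm PI}\le CM\sqrt{dT\ln(3WT)}$ for $B=1$.*

## A Proof in Problem Analysis

*Proof of Proposition 1.* With $K$ experts and bounded rewards, Exp4 has expected regret $O(\sqrt{MT\ln K})$ (Auer et al., 2002). Under full information, Hedge has regret $O(\sqrt{T\ln K})$ (Freund and Schapire, 1997).

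Take a $(1/T)$-net of the unit ball with at most $(3T)^d$ points, and one greedy expert for each $M$-tuple of net points. Since $G$ is 2-Lipschitz in $\theta$ on the ball, some expert loses at most $4/T$ per step. This gives the bounds with $M$ in place of $M_d$.

For the bounds with $d$ in place of $M_d$, write $G=\langle\theta\theta^\top,ss^\top\rangle$. This is a linear model in dimension $d^2$, with norms at most 1.

Under full information, greedy ridge regression has regret $\tilde O(d\sqrt T)$. This follows from Theorem A.1 of Zhang et al. (2023) and the elliptical potential lemma (Abbasi-Yadkori et al., 2011).

Under partial information, SupLinUCB has regret $\tilde O(\sqrt{DT})$ for a fixed context sequence in dimension $D$ (Chu et al., 2011). Use one block of coordinates per action, so that $D=Md^2$. Its analysis uses the parameter norm to bound the mean rewards and the ridge bias. The Gram matrices here are block diagonal, so both quantities involve only the block of the action concerned, whose norm is at most 1. ∎

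## B Detailed Proofs in Theoretical Analysis

The quadratic lower bounds all use the encoding in B.1. We combine it with complete bipartite graphs in B.2 and B.5, and with Ruzsa–Szemerédi graphs in B.3. The noiseless upper bounds rest on B.4, and the extensions are proved in B.6.

### B.1 Encoding Graphs in Quadratic Rewards

Index the coordinates by $0,\dots,d-1$, and write $\mathbf 1_U$ for the indicator vector of a set $U$. Take a graph on $[d-1]$ and a number $\varepsilon>0$. For an edge $e$ and a vertex set $U$, define
$$s_e=\frac{\mathbf 1_{\{0\}}+\mathbf 1_e}{\sqrt3},\qquad \theta_U=\sqrt{\frac{3\varepsilon}8}\,\big(2\cdot\mathbf 1_U-\mathbf 1_{\{0\}}\big),\qquad \theta_{\rm safe}=\sqrt{\frac{15\varepsilon}8}\,\mathbf 1_{\{0\}}.$$
Then $\langle\theta_U,s_e\rangle=\sqrt{\varepsilon/8}\,(2|e\cap U|-1)$. Squaring erases the difference between $|e\cap U|=0$ and $|e\cap U|=1$, so
$$G(\theta_U,s_e)=\frac\varepsilon8+\varepsilon\,\mathbb I[e\subseteq U],\qquad G(\theta_{\rm safe},s_e)=\frac\varepsilon8+\frac\varepsilon2. \tag{1}$$
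The contexts are unit vectors, and $\|\theta_U\|_2^2=\frac{3\varepsilon}{8}(1+4|U|)$. All these parameters therefore lie in the unit ball when $\varepsilon\le1/(2d)$. For noiseless instances we take $\varepsilon=8/9$, which gives the rewards $1/9$, $5/9$ and $1$.

Let $H(p,r,g)$ consist of $g$ disjoint copies of the complete $p$-partite $p$-uniform hypergraph with parts of size $r$. It has $prg$ vertices, and each copy has $r^p$ edges. We will use one property of it:

$(\ast)$ If $U$ is the union of at most one edge from each copy, then no other edge is contained in $U$.

### B.2 Proof of Theorem 1

We need two elementary facts. First, two $\pm1$ variables whose means lie in $[0,1/2]$ and differ by $\varepsilon$ satisfy $\mathrm{KL}\le\chi^2\le\frac43\varepsilon^2$. Second, suppose that $T\ge k$ contexts are drawn independently and uniformly from a set of size $k$. The number $n_e$ of occurrences of $e$ then satisfies
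$$\mathbb E\,n_e^{3/2}\le(\mathbb E\,n_e\cdot\mathbb E\,n_e^2)^{1/2}\le\sqrt2\,(T/k)^{3/2}. \tag{2}$$

**Lemma B.1 (Hidden Actions).** *Partition $k\le T$ contexts into groups of size at most $M/2$. Let $\varphi$ be uniform among the maps from contexts to actions that are injective on each group. Put $\varepsilon=\frac18\sqrt{Mk/T}$, and suppose that $0\le\mu\le\frac12-\varepsilon$. Draw the contexts $e_t$ independently and uniformly, independently of $\varphi$. Let the rewards be $\pm1$ with mean $\mu+\varepsilon\,\mathbb I[\varphi(e)=A]$. Then, under partial information, every policy has $A_t\ne\varphi(e_t)$ on at least $T/4$ steps in expectation.*

*Proof.* Fix $e$, and condition on the context sequence and on $\varphi$ away from $e$. Then $\varphi(e)$ is uniform on a set $Q$ with $|Q|\ge M/2+1\ge2$.

Let $P_A$ be the law of the interaction when $\varphi(e)=A$. Let $P_0$ be its law when every action has mean $\mu$ at $e$. If $X_A$ counts the executions of $A$ at $e$, the chain rule gives $\mathrm{KL}(P_0\|P_A)\le\frac43\varepsilon^2\,\mathbb E_0X_A$. By Pinsker's inequality,
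$$\mathbb E_AX_A\le\mathbb E_0X_A+\varepsilon n_e\sqrt{\tfrac23\,\mathbb E_0X_A}.$$
Average over $A\in Q$, using $\sum_AX_A\le n_e$ and concavity. The expected number of correct choices at $e$ is at most
$$n_e/2+\varepsilon n_e^{3/2}\sqrt{4/(3M)}.$$
Summing over $e$ and applying (2), the expected total is at most $T/2+\varepsilon T\sqrt{8T/(3Mk)}\le3T/4$. ∎

*Proof of Theorem 1.* Use $H(2,r,g)$ with
$$r=\Big\lfloor\min\Big\{\sqrt{M/2},\ \frac{d-1}2\Big\}\Big\rfloor,\qquad g=\Big\lfloor\frac{d-1}{2r}\Big\rfloor .$$
Its number of edges $k=gr^2$ satisfies $cd\min\{\sqrt M,d\}\le k\le d^2/4$. Take the copies as groups, each of size $r^2\le M/2$.

Draw $\varphi$ as in Lemma B.1. Give action $A$ the parameter $\theta_U$, where $U$ is the union of the edges in $\varphi^{-1}(A)$. Since $T\ge Md^4$, we have $\varepsilon\le1/(16d)$, so the instance is admissible.

By (1) and $(\ast)$, the means are those of Lemma B.1 with $\mu=\varepsilon/8$. The regret averaged over $\varphi$ is therefore at least $\varepsilon T/4=\sqrt{MkT}/32$. Tightness for $M\ge d^2$ follows from Proposition 1. ∎

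### B.3 Proof of the Lower Bounds in Theorem 2

Behrend (1946) showed that for every $h\ge1$ there is a set $S\subseteq[h]$ with no nontrivial three-term progression and $|S|\ge h\exp(-C_0\sqrt{\ln h})$. Following Ruzsa and Szemerédi (1978), form the bipartite graph on disjoint copies of $[2h]$ and $[3h]$ whose edge set is the union of the matchings
$$E_x=\{(x+a,\ x+2a):a\in S\},\qquad x\in[h].$$
An edge determines $(x,a)$, so these matchings are disjoint. Each is also induced. Indeed, if $(x+a,x+2b)=(x'+a',x'+2a')$ with $a,b,a'\in S$, then $a+a'=2b$. Hence $a=b=a'$ and $x=x'$.

Take $h=\min\{M-1,\lfloor(d-1)/5\rfloor\}$, and use $\lfloor(d-1)/(5h)\rfloor$ disjoint copies of this graph. From now on, $E_x$ denotes the union of its copies. The total number $k$ of edges satisfies $c\rho M_d\,d\le k\le d^2/25$.

Give each edge $e$ an independent fair bit $b_e$. Call action $x\in[h]$ the *owner* of the edges in $E_x$. Its parameter is $\theta_U$, where $U$ is the union of its edges with $b_e=1$. All remaining actions, of which there is at least one, receive $\theta_{\rm safe}$.

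Because the matchings are induced, (1) shows that $b_e$ affects only the reward of the owner of $e$, and only at $s_e$. If $b_e=1$, avoiding the owner at $s_e$ costs at least $\varepsilon/2$. If $b_e=0$, executing the owner there costs $\varepsilon/2$.

**Noisy rewards.** Use $\pm1$ rewards, uniform i.i.d. edges and $\varepsilon=\frac14\sqrt{k/T}\le1/(2d)$. Condition on the contexts and on all bits except $b_e$. The two laws of the entire reward table differ in $n_e$ entries, so their total variation distance is at most $\varepsilon\sqrt{2n_e/3}$. Each occurrence of $e$ thus costs at least $\frac\varepsilon4\big(1-\varepsilon\sqrt{2n_e/3}\big)$ in expectation. By (2), the regret is at least
$$\frac{\varepsilon T}4\Big(1-\varepsilon\sqrt{\frac{4T}{3k}}\Big)\ge\frac{\varepsilon T}8=\frac{\sqrt{kT}}{32}.$$

**Noiseless rewards.** Take $\varepsilon=8/9$, and fill each of the first $\min\{N,k\}$ episodes with a new edge. Its bit is independent of all earlier feedback, so each such step costs at least $\varepsilon/4$ in expectation. The regret is at least $\frac29\min\{T,Bk\}$. ∎

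### B.4 Proof of the Upper Bounds in Theorems 2, 3 and 4(1)

Throughout this part, $G(\cdot,s)$ has degree at most $p$. We first show that ruling out a heavy value reduces the potential.

**Lemma B.2 (Splitting a Hilbert Series).** *The function $\Phi_z$ is monotone under inclusion, and $1\le\Phi_z(V)\le(1-z)^{-d}$ for nonempty $V$. If $f$ has degree at most $p$, $V^y=V\cap\{f=y\}$ and $y\ne y'$, then*
$$\Phi_z(V)\ \ge\ \Phi_z(V^y)+z^p\,\Phi_z(V^{y'}). \tag{3}$$

*Proof.* Restriction to a subset is surjective on polynomial functions of degree at most $j$, which gives monotonicity. The two bounds follow by summing $1\le h_V(j)\le\binom{d+j}j$.

Now consider restriction from $V$ to $V^y$ in degree at most $j$. Its kernel contains every function $(f-y)q$ with $\deg q\le j-p$. On $V^{y'}$ this function equals $(y'-y)q$, so the kernel has dimension at least $h_{V^{y'}}(j-p)$. Thus
$$h_V(j)\ge h_{V^y}(j)+h_{V^{y'}}(j-p).$$
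Multiplying by $(1-z)z^j$ and summing over $j$ gives (3). ∎

**Lemma B.3 (Numbers of Informative Episodes).** *Fix an action $A$. The number of episodes in which its reward is observed at some context where*

1) *$A$ is unsettled is at most $K_1=4dz^{1-p}$;*

2) *the fallback rule gives a wrong value is at most $K_2=2^{p+1}d$;*

3) *$A$ is settled with a wrong imputed reward is at most $K_3=2dz$.*

*Proof.* Let $y$ be the observed reward. The next version space is contained in $V_A^y$ and contains $\theta_A^*$. There are two ways to make progress:

(a) If $y$ is not $z$-heavy, then $\Phi_z$ is multiplied by at most $1/2$.

(b) If another value is $z$-heavy, then by (3), $\Phi_z$ is multiplied by at most $1-z^p/2$.

The quantity $\ln\Phi_z(V_A)$ is nonincreasing and nonnegative. It starts at $-d\ln(1-z)\le(2\ln2)\,dz$.

In case 1 there is either no heavy value or at least two, so (a) or (b) applies. Hence $\ln\Phi_z$ falls by at least $z^p/2$.

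In case 2, (a) or (b) applies with $z=1/2$. Hence $\ln\Phi_{1/2}$, which starts at $d\ln2$, falls by at least $2^{-p-1}$.

In case 3, (a) applies, and $\ln\Phi_z$ falls by at least $\ln2$. ∎

*Proof of the upper bound in Theorem 2.* Act greedily, using the fallback rule for every action. An episode has positive regret only if some imputed reward is wrong. All rewards are observed, so Lemma B.3 with $p=2$ allows at most $8Md$ such episodes.

Moreover, suppose that $G(\cdot,s)$ lies in the span of the polynomials $G(\cdot,s')$ from earlier episodes. It is then constant on every $V_A$, and all imputations at $s$ are correct. This span grows in at most $d^2$ episodes. The regret is therefore at most $B\min\{N,8Md,d^2\}$. ∎

*Proof of the upper bounds in Theorems 3 and 4(1).* Fix the instance and run Algorithm 1. Given the past, the actions within an episode are independent.

We use the following counting argument three times. In episode $n$, consider conditionally independent events whose conditional probabilities sum to $\lambda_n$. At least one occurs with probability at least $1-e^{-\lambda_n}\ge\frac12\min\{1,\lambda_n\}$. If such events can occur in at most $K$ episodes, then
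$$\mathbb E\sum_n\min\{1,\lambda_n\}\le2K. \tag{4}$$
Fix an action $A$.

**Bounding the probes.** A step probes $A$ with probability at most $1/B$, so $\lambda_n\le1$. By (4), the expected number of probes of $A$ is at most $2K_1$.

**Bounding the unsettled errors.** Let $X_n$ count the steps of episode $n$ at which $u<B$ and $A$ is unsettled with a wrong imputed reward. These steps are determined by the instance and the past. Each probes $A$ with probability $(1-\beta)/B\in[\frac1{2B},\frac1B]$. Hence $\mathbb E\sum_nX_n\le4BK_2$.

**Bounding the settled errors.** Let $Y_n\le B$ count the steps of episode $n$ at which $A$ is settled with a wrong imputed reward. Each executes $A$ with probability at least $\beta/M$. For $\beta>0$ we have $\min\{1,Y_n\beta/M\}\ge Y_n/(B+M/\beta)$. Hence $\mathbb E\sum_nY_n\le2K_3(B+M/\beta)$.

Line 3 is reached only when $u<B$, and it has zero regret if all imputations are correct. Every step costs at most 1. Summing over actions gives
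$$\mathbb E\,\mathrm{Reg}\le\beta T+8Mdz^{1-p}+\frac{4M^2dz}\beta+(2^{p+3}+2)BMd. \tag{5}$$
Choose $z=(d/T)^{1/(2p-1)}$ and $\beta=Mz^p$, so that $\beta T=Mdz^{1-p}$. If both are at most $1/2$, then (5) gives
$$\mathbb E\,\mathrm{Reg}\le13\,Md\,(T/d)^{\frac{p-1}{2p-1}}+C_pBMd. \tag{6}$$
If $z>1/2$, then $T<2^{2p-1}d$. If $\beta>1/2$, then $T<2Mdz^{1-p}$. In either case the trivial bound $T$ implies (6).

For long horizons we use a variant. Set $\beta=0$, and call $A$ settled only when $G(\cdot,s)$ is constant on $V_A$, imputing that constant. There are then no settled errors. Observing a reward $y$ at an unsettled context lowers $h_{V_A}(p)$, because $G(\cdot,s)-y$ is nonzero on $V_A$ and vanishes on $V_A^y$. We may thus replace $K_1$ by $\binom{d+p}p$, which gives
$$\mathbb E\,\mathrm{Reg}\le2M\binom{d+p}p+2^{p+3}BMd. \tag{7}$$
The smallest of $T$, (6) and (7) is at most $C_p(\Lambda_p+\min\{T,BMd\})$. Finally, $\Lambda_2=\Lambda$. ∎

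### B.5 Proof of the Lower Bound in Theorem 3

Without noise, a single execution tests an action at a context. The next lemma balances the cost of these tests against the cost of omitting them.

**Lemma B.4 (Rare Owners).** *Consider $g$ groups of $n$ contexts, one safe action with reward $a$, and $m=M-1$ risky actions. A risky action has reward $a+\Delta$ on the contexts it owns and $a-\Delta$ on the others. Suppose that all patterns in which each risky action owns at most one context per group are realizable. Then, under partial information, every policy has expected regret at least*
$$\frac{3\Delta}{32}\min\{T,\ Tm/n,\ mgn\}$$
*on some noiseless instance.*

*Proof.* Let $w=4\max\{n,m\}$. For each group and each risky action, draw an independent uniform label in $[w]$. The action owns the $j$-th context of that group if its label is $j\le n$. Present the contexts in order, each $w$ times in a row, and stop at step $T$. If steps remain, repeat the last context.

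Consider the $j$-th context of a group, and its run of $v\le w$ steps. Condition on the agent's randomness and on the owners of all earlier contexts. These determine the history so far.

Let $Q$ be the set of risky actions that own no earlier context of this group. Each action in $Q$ owns the current context independently, with probability $1/(w-j+1)\in[1/w,2/w]$. The probability of no owner is therefore at least $1/2$. Each $A\in Q$ is the sole owner with probability at least $1/(2w)$.

Let $X$ be the number of risky executions in the run when there is no owner. The regret of the run is then $\Delta X$, and at least $|Q|-X$ actions in $Q$ are never tried. If one of those actions is the sole owner, the agent behaves identically and loses at least $\Delta v$. Since $v\le w$, the conditional expected regret is at least
$$\frac{\Delta X}2+\frac{\Delta v\,(|Q|-X)}{2w}\ \ge\ \frac{\Delta v|Q|}{2w}.$$
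We also have $\mathbb E|Q|\ge m(1-n/w)\ge3m/4$. Summing over runs gives $\frac{3\Delta m}{8w}\min\{T,gnw\}$, which implies the claim. ∎

*Proof of the lower bound in Theorem 3.* We do the calculation for general $p$, since it is needed again below. Suppose that the rewards of Lemma B.4 can be realized on the edges of $H(p,r,\lfloor D/(pr)\rfloor)$, with the copies as groups. Here $D\in\{d-1,d\}$, $1\le r\le D/p$ and $\Delta\ge4/9$. The lemma gives regret at least
$$c_p\min\{T,\ TM/r^p,\ Mdr^{p-1}\}. \tag{8}$$
If $T<d$, take $r=1$ to obtain $c_pT$. Otherwise take
$$r=\big\lfloor\min\{(T/d)^{1/(2p-1)},\ D/p\}\big\rfloor .$$
The middle term of (8) is then at least the last, so (8) is at least $c_p\Lambda_p$.

For $p=2$, (1) and $(\ast)$ provide the realization, with $D=d-1$ and $\Delta=4/9$. This proves the lower bound.

For the stated small batch sizes, $\min\{T,BMd\}\le\Lambda$, so the bounds match. The claim for $M\le d$ follows from Theorem 2, since $\mathcal R^0_{\rm PI}\ge\mathcal R^0_{\rm FI}$. ∎

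**Remark B.1 (Rewards in $[0,1]$).** Take $M\ge d^2$ and $T=Md^2$. The construction then has a single copy, so every parameter has norm at most $\sqrt3$. The regret is $\Omega(T)=\Omega(d\sqrt{MT})$. At this horizon, the order $\sqrt{MdT}$ therefore fails even for deterministic rewards in $[0,1]$ with bounded norms.

### B.6 Remaining Proofs for the Extensions

*Proof of Theorem 4.* 1) The upper bound was proved in B.4. For the lower bound, use $D=d$, contexts $\mathbf 1_e$ and parameters $\mathbf 1_U$. The reward is
$$\binom{|e\cap U|}p=\mathbb I[e\subseteq U].$$
By continuity, some $\zeta\in(p-1,p)$ has $\binom\zeta p=1/2$. Give the safe action the parameter with all coordinates equal to $\zeta/p$. By $(\ast)$, the bound (8) applies with $\Delta=1/2$.

2) Let $q=\lfloor\log_2M\rfloor-1\ge1$, and use $H(q,2,\lfloor(d-1)/(2q)\rfloor)$ on $[d-1]$. Each copy has $2^q\in(M/4,M/2]$ edges. The total number $k$ of edges satisfies $cMd/\ln M\le k\le Md/4$.

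Draw $\varphi$ and the contexts as in Lemma B.1, where now $\varepsilon\in[1/(8\sqrt T),1/16]$. Let $U_A$ be the union of the edges in $\varphi^{-1}(A)$. With $L=\ln(16T)$, set
$$s_e=\frac{\mathbf 1_{\{0\}}+\mathbf 1_e}{\sqrt{q+1}},\qquad \theta_A^*=\sqrt{q+1}\,\big(\ln\varepsilon\cdot\mathbf 1_{\{0\}}-L\cdot\mathbf 1_{[d-1]\setminus U_A}\big).$$
Since $|\ln\varepsilon|\le L$, the parameter norm is at most $L\sqrt{(q+1)d}\le W$. The mean reward is $\varepsilon(16T)^{-|e\setminus U_A|}$. By $(\ast)$, this equals $\varepsilon$ if $\varphi(e)=A$, and is at most $\varepsilon/(16T)$ otherwise.

Use $\pm1$ rewards, and couple the interaction with that of Lemma B.1 for $\mu=0$. The two interactions differ with probability at most $\varepsilon/32$. The agent therefore misses $\varphi(e_t)$ on at least $T/8$ steps in expectation, and each miss costs at least $\varepsilon/2$. The regret is at least $\varepsilon T/16\ge cM\sqrt{dT/\ln M}$.

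For the upper bound, bounded rewards force all true means to be at most 1. They thus agree with $\min\{1,\exp\langle\theta,s\rangle\}$, which is 1-Lipschitz in $\theta$. Apply Exp4 as in Appendix A, using a $(1/T)$-net of the radius-$W$ ball with at most $(3WT)^d$ points. ∎

## C Limitations

For noisy quadratic rewards under partial information with $M<d^2$, we do not determine the minimax rate. At $B=1$ and long horizons, it lies between $M^{3/4}\sqrt{dT}$ and $\min\{M\sqrt{dT},d\sqrt{MT}\}$, up to logarithms.

The long-horizon noisy lower bounds use signed rewards of constant variance. They do not cover Bernoulli rewards, whose variance shrinks with the mean. Algorithm 1 shows what is statistically attainable, and we make no claim about its running time.
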